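# On-Line Learning of a Box with Unions of Boxes: The Optimal Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass and Turán proved that an axis-parallel box in $\{0,\dots,n-1\}^d$ can be learned from $\Theta(\log n)$ counterexamples when $d$ is fixed and every hypothesis is a box. We determine how this number depends jointly on the dimension and on the size of the hypotheses. If a hypothesis may be a union of $s$ boxes, then for all $d$, all $s$, and $n\ge\max(2,d^2)$, the optimal number of counterexamples is, up to absolute constant factors,
$$\frac{d^2\log n}{\log\left(1+\frac{s}{\log 2d}\right)\cdot\log\left(1+\frac{d}{\log 2s}\right)}.$$
Thus $s$ boxes speed up learning by a factor of order $s$ as long as $s\le\log d$. Polynomially many boxes gain only a factor of order $\log^2d$, and exponentially many are needed to match unrestricted hypotheses.

**Keywords.** on-line learning, equivalence queries, axis-parallel boxes, hypothesis size

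## 1. Introduction

This article asks how much faster a box can be learned when the hypotheses may consist of several boxes. We work in the equivalence query model of Angluin (1988).

Let $X_n^d:=\{0,\dots,n-1\}^d$, and let $\mathrm{BOX}_n^d$ consist of the empty set and all subsets of $X_n^d$ that are products of $d$ intervals. The environment fixes a target $C_T\in\mathrm{BOX}_n^d$. In each step the learner presents a hypothesis $H$. Unless $H=C_T$, it receives a *positive* counterexample from $C_T-H$ or a *negative* counterexample from $H-C_T$.

We write $\mathrm{LC}_s(\mathrm{BOX}_n^d)$ for the least worst-case number of counterexamples among deterministic learners whose hypotheses are unions of at most $s$ boxes. For $s=1$ this is the usual learning complexity $\mathrm{LC}(\mathrm{BOX}_n^d)$.

Maass and Turán (1994, theorem 1) proved that $\mathrm{LC}(\mathrm{BOX}_n^d)=\Theta(\log n)$ for fixed $d$. The constant in their upper bound is exponential in $d$. Chen and Maass (1994) lowered the upper bound to $O(d^2\log n)$, and Auer (1993) proved the lower bound $\Omega(d^2\log n/\log d)$. With unrestricted hypotheses the complexity is $\Theta(d\log n)$, which Maass and Warmuth (1998) attained efficiently with threshold gates.

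Less is known between these extremes. Hanneke, Livni, and Moran (2021) give general bounds for restricted hypothesis classes in terms of the Littlestone dimension and the dual Helly number. Their lower bound is roughly the maximum of the two parameters, and their upper bound roughly the product. Unions of boxes have served as hypotheses for more complicated targets in fixed dimension (Bshouty, Goldberg, Goldman, & Mathias, 1998). For a single target box and $2\le s\le\mathrm{poly}(d)$, we know of no earlier bounds beyond $\Omega(d\log n)$ and $O(d^2\log n)$.

We show that $\mathrm{LC}_s(\mathrm{BOX}_n^d)=\Theta(d^2\log n/g(d,s))$, where
$$g(d,s):=\log\Bigl(1+\frac{s}{\log 2d}\Bigr)\cdot\log\Bigl(1+\frac{d}{\log 2s}\Bigr).$$
Some cases of this formula are listed below.

| Number $s$ of boxes | Order of $\mathrm{LC}_s(\mathrm{BOX}_n^d)$ |
|---|---|
| $1\le s\le\log 2d$ | $d^2\log n/s$ |
| $s=d^{\Theta(1)}$ | $d^2\log n/\log^2d$ |
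| $s=2^{d^\alpha}$, with $0<\alpha<1$ fixed | $d^{2-\alpha}\log n/\log d$ |
| $s\ge2^{\Omega(d)}$ | $d\log n$ |

The upper bound is proved in section 2. Section 3 constructs two adversaries, and section 4 combines them into a matching lower bound. Section 5 lists open problems.

Several ingredients come from earlier work. Maass and Turán (1994) already place the faces of a hypothesis at quantiles. Halving and the doubling of weights are used as in Littlestone (1988). The alternative between a large term and a sparse counterexample in section 3 is of the kind used by Angluin (1990) for DNF hypotheses. The norm used there is the spectral norm of a multilinear form (see, e.g., Friedman & Wigderson, 1995).

Throughout, $\log$ has base 2, $0\in\mathbf N$, and hidden constants are absolute unless stated otherwise. Both $\le$ and $<$ between vectors are meant in every coordinate, and $|v|$ is the sum of the entries of $v$.

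## 2. Learning with unions of boxes

**Theorem 1.** For all $d,s\ge1$ and $n\ge\max(2,d^2)$,
$$\mathrm{LC}_s(\mathrm{BOX}_n^d)=\Theta\left(\frac{d^2\log n}{g(d,s)}\right).$$
The upper bound holds for all $n\ge2$. It is attained by an algorithm that uses $\mathrm{poly}(\log n)$ computation steps when $d$ and $s$ are fixed.

We derive the upper bound from the following statement.

**Theorem 2.** Put $D:=2d$, and let $a,r$ be positive integers. Suppose that either $a=r=1$, or
$$r\cdot256^a\le D\quad\text{and}\quad a\cdot128^r\le s.$$
Then $\mathrm{LC}_s(\mathrm{BOX}_n^d)\le512\,D^2\ln n/(ar)$ for all $n\ge2$.

**Proof.** The learner divides the possible positions of each of the $D$ faces into levels, each of probability about $1/D$. Its hypothesis must contain every point of small total level, so that positive counterexamples are informative. Each of its boxes must also have a fair chance of lying inside the target, so that negative counterexamples are informative. Claim 1 reconciles these two demands.

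**Claim 1.** Let $\tau$ be a random vector in $(\mathbf N\cup\{\infty\})^D$, with arbitrarily dependent entries, such that
$$\Pr(\tau_j\le i)\le\frac{i+1}{32D}\qquad\text{for all }j\text{ and all }i\in\mathbf N.\tag{1}$$
Then there is a set $\mathcal F\subseteq\mathbf N^D$ of at most $s$ vectors such that

a) every $\rho\in\mathbf N^D$ with $|\rho|\le ar/2$ satisfies $\rho\le v$ for some $v\in\mathcal F$;

b) $\Pr(v<\tau)\ge2^{-a-3}$ for every $v\in\mathcal F$.

**Proof of claim 1.** If $a=r=1$, take $\mathcal F=\{0\}$. We therefore assume the second alternative of the theorem.

The idea is easiest to see for $r=1$. Give each coordinate a random offset $\xi_j$, and consider the $a$ vectors $((c+\xi_j)\bmod a)_j$ for $c=0,\dots,a-1$. Coordinate $j$ falls below $\rho_j$ for at most $\rho_j$ values of $c$. Hence these vectors cover every $\rho$ with $|\rho|<a$. Yet each single vector has independent entries, which will give b). In general we do this on $r$ blocks of coordinates, and treat very large entries of $\rho$ separately.

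*Construction.* Put $\Delta:=D/r\ge256^a$ and $\ell:=\lceil a\log\Delta\rceil\le2a\log\Delta$. Let
$$U:=\{u\in\mathbf N^D: |u|\le ar/(2\ell)\}.$$
Then
$$|U|\le\Delta^{ar/(2\ell)}\sum_{u\in\mathbf N^D}\Delta^{-|u|}\le2^{r/2}(1-1/\Delta)^{-D}\le8^r.$$

Partition the coordinates into $r$ blocks of size at most $2\Delta$, and let $b(j)$ be the block of $j$. A *profile* is a vector $(m_1,\dots,m_r)$ of positive integers with sum at most $2r$. There are $\binom{2r}{r}\le4^r$ profiles.

Fix a profile and put $L_b:=am_b$. Call a product $S_1\times\dots\times S_r$ *large* if $S_b\subseteq\mathbf Z_{L_b}$ and $|S_b|\ge L_b/2$ for all $b$. There are at most $2^{2ar}$ large products. A uniform sample of $2ar2^r$ points from $\prod_b\mathbf Z_{L_b}$ misses a given one with probability at most $e^{-2ar}$. Hence some set $\Gamma$ of at most $2ar2^r\le a4^r$ points meets all of them. (This is the standard existence proof for hitting sets; see Linial, Luby, Saks, & Zuckerman, 1997.)

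For offsets $\xi_j\in\mathbf Z_{L_{b(j)}}$, to be chosen below, and for $c\in\Gamma$, define $z^c\in\mathbf N^D$ by
$$z^c_j:=\min\bigl\{(c_{b(j)}+\xi_j)\bmod L_{b(j)},\ \ell-1\bigr\}.$$
Each profile has its own set $\Gamma$ and its own offsets. Let $\mathcal F$ consist of the vectors $\ell u+z^c$ for all profiles, all $c\in\Gamma$, and all $u\in U$. Then $|\mathcal F|\le4^r\cdot a4^r\cdot8^r\le s$.

*Property a).* Write $\rho=\ell u+\rho'$ with $0\le\rho'_j<\ell$. Then $u\in U$. Let $\sigma_b$ be the sum of $\rho'$ over block $b$. The numbers $m_b:=\lfloor2\sigma_b/a\rfloor+1$ form a profile, and $\sigma_b<L_b/2$.

For this profile, $z_j^c<\rho'_j$ holds for at most $\rho'_j$ values of $c_{b(j)}$. So in each block more than half of the values $c_b$ work for all its coordinates. These values form a large product, and hence some $c\in\Gamma$ has $\rho'\le z^c$. This holds whatever the offsets are.

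*Property b).* Fix a profile and $c\in\Gamma$. Choose the offsets independently and uniformly, and put $\pi(\xi):=\Pr_\tau(z^c<\tau)$. Then
$$\mathbf E_\xi\,\pi\ \ge\ \mathbf E_\tau\prod_j\min\{1,\tau_j/L_{b(j)}\}.$$
If all $\tau_j\ge1$, the product equals $e^{-Y}$, where
$$Y:=\sum_j\ \sum_{i=1}^{L_{b(j)}-1}\mathbf 1[\tau_j\le i]\,\ln(1+1/i).$$
Since $\sum_jL_{b(j)}\le2\Delta\cdot2ar=4aD$, inequality (1) gives
$$\mathbf E\,Y\le\sum_j\frac{L_{b(j)}}{16D}\le\frac a4.$$
Thus $Y\le a/2$ with probability at least $1/2$. Some $\tau_j$ equals $0$ with probability at most $1/32$. It follows that
$$\mathbf E_\xi\,\pi\ge\tfrac{15}{32}e^{-a/2}\ge2^{-a-1}.$$

We now use the inequality of McDiarmid (1989). Suppose a function of $D$ independent variables changes by at most $\beta$ when one variable is changed. Then it falls at least $\delta$ below its mean with probability at most $\exp(-2\delta^2/(D\beta^2))$.

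A change of $\xi_j$ can affect the event $z^c<\tau$ only when $\tau_j\le\ell-1$. So we may take $\beta=\ell/(32D)$, and obtain
$$\Pr_\xi(\pi<2^{-a-2})\le\exp\Bigl(-\frac{128D}{4^a\ell^2}\Bigr)\le\exp\Bigl(-\frac{32r\Delta}{4^aa^2\log^2\Delta}\Bigr)\le e^{-2ar}.$$
The last step uses $4^aa^3\le32^a\le\Delta^{5/8}$ and $\log^2\Delta\le16\Delta^{3/8}$. Since $|\Gamma|\le a4^r<e^{2ar}$, we can fix the offsets so that $\Pr(z^c<\tau)\ge2^{-a-2}$ for all $c\in\Gamma$.

Finally, let $v=\ell u+z^c$. It differs from $z^c$ only where $u_j\ge1$, and there $v_j+1\le2\ell u_j$. By (1),
$$\Pr(v<\tau)\ge2^{-a-2}-\frac{2\ell|u|}{32D}\ge2^{-a-2}-\frac{a}{32\Delta}\ge2^{-a-3}.\qquad\square$$

We turn to the learning algorithm. For $x\in X_n^d$ let
$$x^*:=(x_1,\dots,x_d,\ n-1-x_1,\dots,n-1-x_d)\in X_n^D.$$
The boxes are exactly the sets $C_t:=\{x:x^*\le t\}$ with $t\in X_n^D$. Let $V$ be the set of all $t$ for which $C_t$ agrees with the counterexamples received so far.

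The uniform distribution on $V$ does not suit our purpose. A positive counterexample may constrain many faces, while all these constraints eliminate the same few members of $V$. We therefore keep a separate account for each face.

The learner maintains weights $w_j(y)\ge0$ for $1\le j\le D$ and $0\le y<n$, all initially 1. We will always have $w_j(t_j)>0$ for $t\in V$. Put
$$W_j:=\sum_yw_j(y),\qquad Z:=\sum_{t\in V}\prod_j\frac1{w_j(t_j)},\qquad\Phi:=Z\prod_jW_j.$$
Initially $\Phi=n^{2D}$. Since $V\ne\emptyset$, we always have $\Phi\ge1$.

Let $\mu$ be the distribution on $V$ with $\mu(t)=Z^{-1}\prod_jw_j(t_j)^{-1}$. Put
$$F_j(y):=\frac1{W_j}\sum_{y'<y}w_j(y'),$$
and call $\lfloor128D\,F_j(y)\rfloor$ the *level* of $y$ in coordinate $j$. For $i\in\mathbf N$, let $h_j(i)$ be the largest $y\le n-1$ of level at most $i$. For $v\in\mathbf N^D$ write $h(v):=(h_j(v_j))_j$.

A learning step has three parts.

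1. As long as there are $j$ and $i$ with $\mu(t_j<h_j(i))>(i+1)/(32D)$, double $w_j(y)$ for all $y<h_j(i)$ and recompute all quantities.
2. Draw $t$ from $\mu$, and let $\tau_j:=\min\{i:t_j<h_j(i)\}$, with $\min\emptyset=\infty$. By part 1, the distribution of $\tau$ satisfies (1). Take the set $\mathcal F$ that claim 1 provides for this distribution, and present $H:=\bigcup_{v\in\mathcal F}C_{h(v)}$.
3. Update $V$ according to the counterexample $x$. If $x$ is positive, also set $w_j(y):=0$ for all $j$ and all $y<x_j^*$.

Part 2 uses only the distribution of $\tau$, so the algorithm is deterministic.

**Claim 2.** Each doubling multiplies $\Phi$ by at most $1-1/(128D)$. Each counterexample multiplies $\Phi$ by at most $\exp(-ar/(256D))$.

**Proof of claim 2.** Consider a doubling, and put $p:=\mu(t_j<h_j(i))$. We have $F_j(h_j(i))<(i+1)/(128D)<p/4$. So $W_j$ is multiplied by at most $1+p/4$, while $Z$ is multiplied by $1-p/2$. The product of these factors is at most $1-p/4\le1-1/(128D)$.

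A negative counterexample lies in $C_{h(v)}$ for some $v\in\mathcal F$, and it removes every $t\ge h(v)$ from $V$. The condition $t\ge h(v)$ is equivalent to $v<\tau$. By b), $Z$ loses at least the fraction $2^{-a-3}\ge ar/(256D)$.

For a positive counterexample $x$, let $\rho_j$ be the level of $x_j^*$. If $\rho\le v$ for some $v\in\mathcal F$, then $x^*\le h(v)$, contradicting $x\notin H$. Hence a) gives $|\rho|>ar/2$, and so $\sum_jF_j(x_j^*)>ar/(256D)$. Part 3 does not increase $Z$, and it multiplies each $W_j$ by $1-F_j(x_j^*)$. $\square$

By claim 2, part 1 always terminates, and there are at most $(2D\ln n)\cdot256D/(ar)$ counterexamples. This proves theorem 2. $\square$

**Proof of the upper bound in theorem 1.** From $\log(1+x)\le2x$ one gets $g(d,s)\le2\min(d,s)$. If $\min(d,s)<256$, we may therefore take $a=r=1$. Otherwise we use the first applicable case below.

- If $s\le256\log2d$, take $r=1$ and $a=\lfloor\min(s/128,\ \tfrac18\log2d)\rfloor=\Omega(s)$.
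- If $d\le256\log2s$, take $a=1$ and $r=\lfloor\min(d/128,\ \tfrac17\log s)\rfloor=\Omega(d)$.
- Otherwise take $a=\lfloor\tfrac18\log(d/\log2s)\rfloor$ and $r=\lfloor\tfrac18\log(s/\log2d)\rfloor$. Here $1\le a\le\log2d$ and $1\le r\le\log2s$.

In every case theorem 2 applies and $ar=\Omega(g(d,s))$.

Now fix $d$ and $s$. By claim 2 there are $O(\log n)$ doublings and counterexamples. They divide $X_n^D$ into $O((\log n)^D)$ cells, on each of which the weights and membership in $V$ are constant. The weights are integers with $O(\log n)$ bits. Hence each $h_j(i)$, and the $\mu$-measure of any box, can be computed exactly in $\mathrm{poly}(\log n)$ steps.

Part 1 needs to test only $i<32D$. Truncating the entries of the vectors in $\mathcal F$ at $D$ preserves a) and b), so $\mathcal F$ can be found among a constant number of candidates. $\square$

## 3. The difficulty of learning with few boxes

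The lower bounds use only targets $\{x\in X_n^d:x\le t\}$, and only the top corners of the boxes in a hypothesis. We therefore consider the following game.

In each step the learner submits a list of points of $X_n^d$, possibly with repetitions. The adversary does one of two things:

- It *rejects* a listed point $h$, thereby asserting $h\not\le t$.
- It *accepts* a point $y\in X_n^d$ of its own choice, thereby asserting $y\le t$.

A strategy *survives* $M$ steps if, against every learner, it answers at least $M$ lists and some $t\in X_n^d$ satisfies all its assertions. We say that $y$ *escapes* $h$ if $y\not\le h$.

Suppose that a strategy survives $M$ steps against lists of at most $s$ points, and that each accepted point escapes all points of the current list. Then $\mathrm{LC}_s(\mathrm{BOX}_n^d)\ge M$. To see this, list the top corners of the nonempty boxes of each hypothesis. A rejected point is then a negative counterexample, and an accepted point is a positive one.

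The first adversary handles long lists, but escapes only most of the listed points.

**Theorem 3.** Let $r\ge1$ be an integer and $n\ge d\ge128r$. There is a strategy that survives
$$\frac{d^2\ln(n/d)}{72\,r\ln(d/r)}$$
steps, and whose accepted points escape all but at most a fraction $2^{-r}$ of the current list.

**Proof.** The adversary keeps a nonempty set $V\subseteq X_n^d$ of vectors that satisfy its assertions, initially $V=X_n^d$. It would like the coordinates of a random member of $V$ to be independent, but rejections destroy independence. We obtain a substitute by measuring $V$ with the norm
$$\|V\|:=\max\ \sum_{t\in V}\prod_{j=1}^df_j(t_j).$$
The maximum ranges over nonnegative functions $f_1,\dots,f_d$ on $\{0,\dots,n-1\}$ of Euclidean norm 1. Initially $\|V\|=n^{d/2}$.

Choose maximizing functions, and define a distribution on $V$ by $\mu(t):=\|V\|^{-1}\prod_jf_j(t_j)$. These are chosen anew whenever $V$ changes.

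**Claim 1.**

a) $\|V'\|\ge\mu(V')\,\|V\|$ for every $V'\subseteq V$.

b) $\|\{t\in V:t_j=y\}\|\ge\mu(t_j=y)^{1/2}\,\|V\|$ for all $j$ and $y$.

c) $\mu(t\ge h)\le\prod_j\mu(t_j\ge h_j)^{1/2}$ for every $h\in X_n^d$.

**Proof of claim 1.** For a), use the same functions $f_j$ for $V'$.

Next put
$$G_j(y):=\sum_{t\in V,\ t_j=y}\ \prod_{i\ne j}f_i(t_i).$$
The unit vector $f_j$ maximizes the inner product with the nonnegative vector $G_j$, and the maximum is $\|V\|$. Hence $G_j=\|V\|f_j$, and
$$\mu(t_j=y)=f_j(y)G_j(y)/\|V\|=f_j(y)^2.$$

For b), replace $f_j$ by the indicator function of $y$. The resulting sum is $G_j(y)=\|V\|f_j(y)$.

For c), replace each $f_j$ by its restriction to the values $y\ge h_j$. This restriction has Euclidean norm $\mu(t_j\ge h_j)^{1/2}$. The resulting sum equals $\|V\|\,\mu(t\ge h)$. By the definition of $\|V\|$, it is at most $\|V\|$ times the product of these norms. $\square$

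Put
$$q:=\frac{8\ln(d/r)}d,\qquad\varepsilon:=\frac{9r\ln(d/r)}d.$$
Since $d/r\ge128$, we have $\varepsilon\le1/2$.

Initially all coordinates are *free*. Before each step, as long as some free coordinate $j$ has a value $y$ with $\mu(t_j=y)>1/d$, the adversary replaces $V$ by $\{t\in V:t_j=y\}$ and declares $j$ *fixed*. It gives up as soon as $\lceil d/2\rceil$ coordinates are fixed.

If it has not given up, more than $d/2$ coordinates are free. For each free $j$, let $u_j$ be the least integer with $\mu(t_j<u_j)\ge q$. Then
$$\mu(t_j<u_j)\le q+1/d\le\varepsilon/r,$$
and in particular $u_j\le n-1$. Call $h$ *short* at a free coordinate $j$ if $h_j<u_j$. The adversary answers as follows.

- Suppose some listed $h$ is short at no more than half of the free coordinates. Then it rejects $h$.
- Otherwise it selects at most $r$ free coordinates greedily. Each time, it takes a coordinate at which at least half of the remaining listed points are short, and discards those points. Such a coordinate exists by averaging. It accepts the point $y$ with $y_j=u_j$ at the selected coordinates and $y_j=0$ elsewhere.

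In the second case $y$ escapes all discarded points, and at most a fraction $2^{-r}$ of the list remains. After answering, the adversary deletes from $V$ the vectors that violate the new assertion.

**Claim 2.** An answer deletes a set of $\mu$-measure at most $\varepsilon$.

**Proof of claim 2.** A rejected point has $h_j\ge u_j$ in at least $d/4$ free coordinates. By claim 1c),
$$\mu(t\ge h)\le(1-q)^{d/8}\le r/d\le\varepsilon.$$
For an accepted point, the union bound gives $\mu(y\not\le t)\le r\cdot\varepsilon/r$. $\square$

By claims 1 and 2, an answer multiplies $\|V\|$ by at least $1-\varepsilon\ge e^{-2\varepsilon}$. Fixing a coordinate multiplies it by at least $d^{-1/2}$. In particular, $V$ stays nonempty.

Suppose the adversary gives up after $M$ answers, with $\varphi:=\lceil d/2\rceil$ coordinates fixed. Since $\sum_yf_j(y)\le\sqrt n$ for every $j$, we then have
$$n^{d/2}\,d^{-\varphi/2}\,e^{-2\varepsilon M}\le\|V\|\le n^{(d-\varphi)/2}.$$
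Hence $M\ge d\ln(n/d)/(8\varepsilon)$, as required. $\square$

For short lists, theorem 3 loses a factor $\log d$. The second adversary avoids this loss.

**Theorem 4.** Let $k\ge1$ be an integer and $n\ge d\ge2$. Against lists of at most $k$ points there is a strategy that survives $d^2\log(n/d)/(9k)$ steps, and whose accepted points escape all points of the current list.

**Proof.** We group the coordinates into pairs. The adversary keeps many pairs able to account, each on its own, for all recent rejections. The learner has to work on every pair, but only one of them is used up.

Form $m:=\lfloor d/2\rfloor$ disjoint pairs of coordinates. Put $\lambda:=\lfloor\log(n/m)\rfloor$, so that $\lambda\ge\max(1,\log(n/d))$. The play has $m$ phases, and each phase *retires* one pair. Phase $p$ uses the band of values
$$B_p:=\{(p-1)2^\lambda,\dots,p2^\lambda-1\}\subseteq\{0,\dots,n-1\}.$$

At the start of phase $p$, every coordinate $j$ of an unretired pair receives the interval $J_j:=B_p$. To *advance a pair at its coordinate $j$* means to replace $J_j$ by its upper half, and the interval of the other coordinate by its lower half.

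An unretired pair is *active* until it has been advanced $\lambda$ times in the current phase. The phase ends when no pair is active. One of the pairs that were active at the beginning of its last step is then retired, and keeps its two one-point intervals.

For a coordinate $j$ of an active pair, let $u_j$ be the least element of the upper half of $J_j$. Call $h$ *short* at $j$ if $h_j<u_j$. The adversary answers as follows.

- Suppose some listed $h$ is short at fewer than $k$ coordinates, no two of which form a pair. Then it rejects $h$, and advances at every coordinate where $h$ is short.
- Otherwise every listed point is short at both coordinates of some pair, or is short in at least $k$ different pairs. For each point of the first kind, the adversary chooses such a pair and selects its first coordinate. Several of these points may share a pair. For each remaining point in turn, it selects a coordinate at which the point is short, in a pair not chosen before. This is possible because at most $k-1$ pairs have been chosen before. It accepts the point $y$ with $y_j=u_j$ at the selected coordinates and $y_j=0$ elsewhere. Then it advances at the selected coordinates.

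In the second case the selected coordinates lie in different pairs, and $y$ escapes every listed point.

**Claim 1.** At any time, some $t$ satisfies all assertions made so far.

**Proof of claim 1.** If a phase is in progress, take an active pair, advance it arbitrarily until its intervals are single points, and regard it as retired in this phase. For a coordinate $j$ of a retired pair, let $t_j$ be the element of $J_j$. Put $t_j:=n-1$ for all other coordinates.

Let $y$ be accepted in phase $p$, and let $j$ be a selected coordinate. If the pair of $j$ retires in phase $p$, then $t_j\ge y_j$, because the pair was advanced at $j$. Otherwise $t_j$ lies in a later band or equals $n-1$, and again $t_j\ge y_j$. Thus $y\le t$.

Let $h$ be rejected in phase $p$. The pair that retires in phase $p$ was active at that moment. Consider its first advance from that moment on.

If $h$ was short at one of its coordinates, this advance took place at once, and it sent the other coordinate to its lower half. If $h$ was short at neither, the advance sent one of the two to its lower half. In both cases a coordinate $j$ with $h_j\ge u_j$ was confined to values below $u_j$. Thus $h\not\le t$. $\square$

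The $m$ phases contain $\lambda m(m+1)/2\ge\lambda d^2/9$ advances in total, and each step makes at most $k$ of them. This proves theorem 4. $\square$

## 4. The lower bound for every number of boxes

**Proof of the lower bound in theorem 1.** The two adversaries will work on disjoint sets of coordinates. The first escapes all but about $\log d$ of the boxes, and the second deals with the rest. Put
$$r:=\Bigl\lceil\log\Bigl(1+\frac s{\log2d}\Bigr)\Bigr\rceil,$$
so that $s2^{-r}\le\log2d$.

**Claim 1.** If $s\le\log2d$, then $g(d,s)=\Theta(s)$. If $s>\log2d$, then $g(d,s)=\Theta(r\log(1+d/r))$.

**Proof of claim 1.** In the first case, the two factors of $g$ are $\Theta(s/\log2d)$ and $\Theta(\log2d)$.

In the second case the first factor is $\Theta(r)$, and
$$r/2\le\log2s\le r+1+\log\log2d.$$
If $r\ge1+\log\log2d$, then $\log2s=\Theta(r)$, and the claim follows. Otherwise both $r$ and $\log2s$ are $O(\sqrt d)$. Then $\log(1+d/r)$ and $\log(1+d/\log2s)$ are both $\Theta(\log2d)$. $\square$

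We will use two further facts. First, $x\log(1+d/x)$ is increasing in $x>0$.

Second, $d\lfloor\log n\rfloor$ counterexamples are needed even with arbitrary hypotheses. For each $j$ in turn, the adversary takes the point on the $j$th axis that bisects the remaining values of $t_j$. It gives this point the label opposite to that of the hypothesis.

The second fact settles $d=1$. Let $d\ge2$, and note that $n\ge d^2$ gives $\log(n/d)\ge\frac12\log n$. Put $d':=\lfloor d/2\rfloor$.

*Case 1: $s\le\log2d$.* Theorem 4 with $k=s$ gives $\Omega(d^2\log n/s)$. By claim 1 this is the required bound.

*Case 2: $s>\log2d$ and $128r>d'$.* Here $r=\Omega(d)$, so $g(d,s)=\Omega(d)$. The bound $d\lfloor\log n\rfloor$ suffices.

*Case 3: $s>\log2d$ and $128r\le d'$.* Run the strategy of theorem 3 on the first $d'$ coordinates. Run the strategy of theorem 4, with $k=\lfloor\log2d\rfloor$, on the next $d'$ coordinates. If $d$ is odd, the last coordinate is $0$ in all accepted points and arbitrary in $t$.

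Given a list of at most $s$ points, pass their first projections to the first strategy. If it rejects one, reject the corresponding full point. Otherwise it accepts some $y'$, which escapes all but at most $k$ of the projections.

Pass the second projections of these at most $k$ points to the second strategy. If it rejects one, reject the corresponding full point. Otherwise it accepts some $y''$. We then accept $(y',y'')$, which escapes the entire list.

If $t'$ and $t''$ satisfy the assertions of the two strategies, then $(t',t'')$ satisfies ours. Each of our steps uses at most one step of each strategy. So we survive
$$\Omega\left(\min\left\{\frac{d^2\log n}{r\log(1+d/r)},\ \frac{d^2\log n}{\log2d}\right\}\right)$$
steps. Since $r\log(1+d/r)\ge\log(1+d)\ge\frac12\log2d$, claim 1 shows that this is $\Omega(d^2\log n/g(d,s))$. The proof of theorem 1 is complete. $\square$

**Corollary.** Let $d\to\infty$ and $n\ge d^2$. Unions of $s$ boxes achieve the unrestricted optimum $O(d\log n)$ if and only if $s\ge2^{\Omega(d)}$.

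**Proof.** If $s\ge2^{\Omega(d)}$, then $g(d,s)=\Omega(d)$ by claim 1. Conversely, $g(d,s)\le\log(2s)\log(1+d/\log2s)$, which is $o(d)$ whenever $\log s=o(d)$. $\square$

**Remark.** For $s=1$, theorem 1 contains the theorem of Maass and Turán and shows that the bound of Chen and Maass has the optimal order for $n\ge d^2$. For general $s$, the lower bound applies to all hypotheses with at most $s$ maximal points, since the adversary can take these points as its list.

## 5. Open problems

1. Can the bound of theorem 1 be attained in time polynomial in $d$, $s$, and $\log n$ together? (Section 2 gives polynomial time only for fixed $d$ and $s$.)
2. What is the order of $\mathrm{LC}_s(\mathrm{BOX}_n^d)$ for general $s$ when $n\le d$? (Theorems 3 and 4 give nothing in this range.)
3. What is the corresponding trade-off for majority votes of $s$ boxes?
4. The function $g$ satisfies $g(d,s)=g(s,d)$. Is there a direct reduction that exchanges the dimension with the number of boxes?

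## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Auer, P. (1993). On-line learning of rectangles in noisy environments. *Proceedings of the 6th Annual Conference on Computational Learning Theory* (pp. 253–261).

Bshouty, N.H., Goldberg, P.W., Goldman, S.A., & Mathias, H.D. (1998). Exact learning of discretized geometric concepts. *SIAM Journal on Computing, 28*, 674–699.

Chen, Z., & Maass, W. (1994). On-line learning of rectangles and unions of rectangles. *Machine Learning, 17*, 201–223.

Friedman, J., & Wigderson, A. (1995). On the second eigenvalue of hypergraphs. *Combinatorica, 15*, 43–65.

Hanneke, S., Livni, R., & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *Proceedings of the 34th Conference on Learning Theory*. arXiv:2102.01646.

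Linial, N., Luby, M., Saks, M., & Zuckerman, D. (1997). Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica, 17*, 215–234.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

Maass, W., & Turán, Gy. (1994). Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning, 14*, 251–269.

Maass, W., & Warmuth, M.K. (1998). Efficient learning with virtual threshold gates. *Information and Computation, 141*, 66–83.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* (pp. 148–188). Cambridge University Press.
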